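# A Numerical Radius Governs the Worst-Case Rate of Regular Matrix Splittings under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the matrix splitting algorithm for minimizing a convex quadratic function with Hessian $M$ plus an arbitrary closed proper convex function. This problem includes the symmetric monotone linear complementarity problem. For a regular splitting $M=B+C$, let $w$ be the maximum of $|z^*Cz|/|z^*Bz|$ over nonzero complex vectors $z$. We prove that, if $M$ is positive definite, the cost gap after $r$ iterations is at most $12w^{2r}$ times the initial gap, for all constraints and in every dimension. The factor $w$ is exact, in the sense that two copies of the splitting, coupled by linear constraints, attain it. For semi-definite $M$ and a possibly unbounded solution set, a variant $\Gamma(\lambda)$ of $w$ bounds the iteration count under quadratic growth with constant $\lambda$. In the same sense, this bound is sharp up to absolute constants whenever $\lambda\le 1\le\Gamma(\lambda)$. Finally, we give regular splittings of a degenerate $3\times3$ complementarity problem whose convergence factors tend to 1, although the iteration matrix of every principal subproblem has spectral radius below $0.95$.

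KEY WORDS: Matrix splitting, linear complementarity, rate of convergence, numerical radius, degeneracy, quadratic growth.

## 1. Introduction

Consider the problem

$$\text{Minimize}\quad f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle+g(x)\quad\text{over } x\in\Re^n, \tag{P}$$

where $M$ is symmetric positive semi-definite, $q\in\Re^n$, and $g:\Re^n\to(-\infty,\infty]$ is closed, proper and convex. If $g$ is the indicator function of a box, (P) is a box constrained quadratic program. If the box is the non-negative orthant, (P) is the symmetric linear complementarity problem (LCP). Throughout the paper we assume the following.

**Assumption A.** The set $X^*$ of minimizers of $f$ is nonempty.

We write $f^*$ for the optimal value. A splitting $M=B+C$ is called *regular* if the symmetric part of $B-C$,

$$Q=B+B^T-M,$$

is positive definite. In that case $B$ is positive definite, so $B+\partial g$ is maximal and strongly monotone, and the following algorithm is well defined.

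**Matrix Splitting Algorithm.** Start from any $x^0$ with $g(x^0)<\infty$. For $r=0,1,\dots$, let $x^{r+1}$ be the unique solution of

$$0\in Bx^{r+1}+Cx^r+q+\partial g(x^{r+1}). \tag{1.1}$$

Special cases include Hildreth's method [Hil57], Cryer's projected SOR method [Cry71], and gradient projection; see also [Man77], [Pan82]. When $g=0$ and $M$ is positive definite, the rate of convergence is the spectral radius of $B^{-1}C$. We ask which quantity takes its place when there are constraints.

For boxes, Luo and Tseng [LuT89] proved that the iterates converge for every regular splitting, even if $X^*$ is unbounded. Under a strong complementarity condition they obtained a geometric rate from the spectral radius of a principal subproblem. They identified the main obstacle in the general case: coordinates that keep leaving the boundary and returning to it. Error bounds later gave linear convergence without that condition [LuT92], [WaL14], with conservative constants. Precise local rates for coordinate descent are known under nondegeneracy assumptions; see, e.g., [KBGSV20].

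The closest recent work concerns the contraction of the cost gap in *one* iteration. Park [Par26] found an exact variational formula for it, for general subspace correction methods. Gladin and Ibodova [GlI26] bounded it for Gauss–Seidel iterations on a box, with equality for positive definite problems having an interior solution. However, even the exact one-step factor can overestimate the time scale of convergence by as much as a cube (Remark 1).

We show that the worst-case rate over many iterations is the numerical radius of the pencil formed by $B$ and $C$,

$$w=\max_{z\in\mathbb C^n\setminus\{0\}}\frac{|z^*Cz|}{|z^*Bz|}. \tag{1.2}$$

Our results, all for regular splittings, are as follows.

1. If $M$ is positive definite, then $w<1$ and $f(x^r)-f^*\le 12w^{2r}(f(x^0)-f^*)$ for all $q$, $g$, $x^0$ and $r$ (Theorem 1).
2. For every such splitting, the factor $w$ is attained on two coupled copies of it. After a linear change of variables the example is an LCP. With one copy, the quantity $w^2/(1-w^2)$ is attained to within a factor of 3 (Theorem 2).
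3. If $M$ is only semi-definite and $f$ has quadratic growth with constant $\lambda$ in the norm defined by $Q$, then $O((1+\Gamma(\lambda))\log(5/\varepsilon))$ iterations give relative accuracy $\varepsilon$, where $\Gamma$ is defined in (2.2). For $\lambda\le1\le\Gamma(\lambda)$, an example on two copies matches this rate up to absolute constants (Theorem 3).
4. The spectral radii of the principal subproblems do not control the rate at a degenerate solution, even for a fixed positive definite LCP with three variables (Theorem 4).

The sharpness statements concern the worst case over constraints. On one particular feasible set the algorithm may be faster than $w$ indicates.

Several ingredients come from elsewhere. Numerical ranges of pencils are studied in [LiR94], and their use for linear iterations is classical [Eie93]. For $g=0$, Theorem 1 follows, with the constant 4, from a theorem of Okubo and Ando [OkA75]. Our main tool is Ando's characterization of the numerical radius [And73]. Inequality (2.3) is a multiplier inequality of the type introduced by Zames and Falb [ZaF68], in the weighted form used by Lessard, Recht and Packard [LRP16]. The new observation is that, because $M$ is symmetric, this inequality with the weight $w^2$ gives the exact factor for every regular splitting.

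Section 2 collects the basic inequalities. Sections 3 and 4 treat the definite and semi-definite cases. Section 5 concerns degenerate solutions, and Section 6 discusses specific methods.

We write $\|\cdot\|$ for the Euclidean norm, $z^*$ for the conjugate transpose of a complex vector $z$, and $\|x\|_H^2=\langle x,Hx\rangle$ for symmetric positive semi-definite $H$. The relation $H\preceq H'$ means that $H'-H$ is positive semi-definite. The principal submatrix of $B$ indexed by $J$ is $B_{JJ}$. The *convergence factor* of a sequence $x^r\to x^\infty$ is $\limsup_r\|x^r-x^\infty\|^{1/r}$. Finally,

$$F_r=f(x^r)-f^*.$$

## 2. Properties of Regular Splittings

From now on $(B,C)$ is a regular splitting of $M$. For $z\in\mathbb C^n$, put

$$b(z)=z^*Bz,\qquad c(z)=z^*Cz,\qquad m(z)=z^*Mz,\qquad s(z)=z^*Qz.$$

We often omit the argument $z$. Since $b+c=m$ is real and $\mathrm{Re}(b-c)=s$,

$$|b|^2-|c|^2=ms. \tag{2.1}$$

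Hence $w\le1$, with strict inequality exactly when $M$ is positive definite. For $\lambda>0$, define

$$\Gamma(\lambda)=\max_{z\ne0}\frac{|c(z)|^2}{s(z)\,\big(m(z)+\lambda s(z)\big)}. \tag{2.2}$$

If $M$ is positive definite we also allow $\lambda=0$, and (2.1) gives $\Gamma(0)=w^2/(1-w^2)$.

The *doubled splitting* is the splitting $(\mathrm{diag}(B,B),\mathrm{diag}(C,C))$ of $\mathrm{diag}(M,M)$. By the Cauchy–Schwarz inequality it has the same $\Gamma$, and hence the same $w$. These quantities are also unchanged by a *congruence* $(B,C)\mapsto(T^TBT,T^TCT)$ with $T$ invertible, which corresponds to a linear change of variables.

The first lemma contains everything that we use about $g$.

**Lemma 1.** Fix $\bar x\in X^*$ and let $G(e)=f(\bar x+e)-f^*-\frac12\|e\|_M^2$.

(a) $G$ is convex and non-negative, and $G(0)=0$. In particular, any two elements of $X^*$ differ by a null vector of $M$.

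(b) Let $u=x^r-\bar x$ and $v=x^{r+1}-\bar x$. For every $t\in[0,1]$,

$$\langle Bv+Cu,\ v-tu\rangle\le tG(u)-G(v). \tag{2.3}$$

(c) With $\Delta=x^{r+1}-x^r$,

$$\tfrac12\|\Delta\|_Q^2\le F_r-F_{r+1}, \tag{2.4}$$

$$F_{r+1}+\tfrac12\|v\|_M^2\le\langle C\Delta,v\rangle. \tag{2.5}$$

**Proof.** Expanding the quadratic gives

$$G(e)=g(\bar x+e)-g(\bar x)+\langle M\bar x+q,e\rangle.$$

Since $-(M\bar x+q)\in\partial g(\bar x)$, part (a) follows.

By (1.1), $-(Bv+Cu)\in\partial G(v)$. Therefore

$$G(v)+\langle Bv+Cu,v-tu\rangle\le G(tu)\le tG(u),$$

which is part (b).

For (2.4), take $t=1$ and use $Bv+Cu=\frac12M(u+v)+\frac12(B-C)\Delta$. For (2.5), take $t=0$ and use $Bv+Cu=Mv-C\Delta$. **Q.E.D.**

The second lemma is a real form of Ando's theorem. Appendix A derives it from the usual statement.

**Lemma 2.** Let $H$ and $K$ be real $n\times n$ matrices, with $H$ symmetric, such that $2|z^*Kz|\le z^*Hz$ for all $z\in\mathbb C^n$. Then there exist real $2n\times n$ matrices $Y$ and $Z$ with

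$$H=Y^TY+Z^TZ,\qquad K=Z^TY.$$

## 3. The Positive Definite Case

In this section $M$ is positive definite, $\bar x$ is the unique solution of (P), and $e^r=x^r-\bar x$. Fix $\rho\in(0,1)$ with $\rho\ge w$, and let $h=\rho^2$.

The cost gap need not decrease by the factor $h$ in each iteration. We will split the quadratic part of the cost into two pieces and show that $G$ plus the first piece does decrease by that factor. The slack in this inequality, together with (2.4), then controls the second piece.

**Lemma 3.** There exist real matrices $Y$ and $Z$ such that

$$M=Y^TY+Z^TZ,\qquad (1-h)B=M+2\rho Z^TY. \tag{3.1}$$

**Proof.** Since $c=m-b$, expanding both sides shows that

$$|(1-h)b-m|^2-hm^2=(1-h)\big(|c|^2-h|b|^2\big). \tag{3.2}$$

The right-hand side is non-positive because $\rho\ge w$. Apply Lemma 2 with $H=M$ and $K=((1-h)B-M)/(2\rho)$. **Q.E.D.**

Define $V_r=G(e^r)+\|Ye^r\|^2$. Since $2F_r=2G(e^r)+\|Ye^r\|^2+\|Ze^r\|^2$ and $G\ge0$, we have

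$$0\le V_r\le2F_r,\qquad \|Ze^r\|^2\ge2(F_r-V_r). \tag{3.3}$$

We normalize by setting

$$\varphi_r=F_r/h^r,\qquad \nu_r=V_r/h^r,\qquad \theta=\frac{1+3h}{3+h}\in(0,1),\qquad \psi_r=\varphi_r+3\theta\nu_r.$$

**Lemma 4.** For all $r$,

$$\nu_{r+1}\le\nu_r,\qquad \psi_{r+1}\le\theta\psi_r+6(1-\theta)\nu_r.$$

**Proof.** Let $u=e^r$, $v=e^{r+1}$, $\Delta=v-u$ and $y=v-hu$. Introduce the vectors

$$d=Zy+\rho Y\Delta,\qquad a=(Z+\rho Y)\Delta,\qquad a'=(\rho Z+Y)\Delta.$$

By (3.1) and $C=M-B$, we have $(1-h)(Bv+Cu)=My+2\rho Z^TY\Delta$. Hence

$$\begin{aligned}(1-h)\langle Bv+Cu,y\rangle&=\|Yy\|^2+\|Zy\|^2+2\rho\langle Y\Delta,Zy\rangle\\ &=\|Yy\|^2-h\|Y\Delta\|^2+\|d\|^2\\ &=(1-h)\big(\|Yv\|^2-h\|Yu\|^2\big)+\|d\|^2.\end{aligned}$$

Inequality (2.3) with $t=h$ now gives

$$\|d\|^2\le(1-h)(hV_r-V_{r+1}). \tag{3.4}$$

This proves the first assertion.

Next, (3.1) implies

$$(1-h)Q=(Z+\rho Y)^T(Z+\rho Y)+(\rho Z+Y)^T(\rho Z+Y).$$

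Thus (2.4) reads

$$\|a\|^2+\|a'\|^2\le2(1-h)(F_r-F_{r+1}). \tag{3.5}$$

The three vectors satisfy

$$d-a=(1-h)Zu,\qquad d-\rho a'=(1-h)Zv.$$

Applying $\|p-p'\|^2\le4\|p\|^2+\frac43\|p'\|^2$ to both relations yields

$$(1-h)^2\big(\|Zu\|^2+h^{-1}\|Zv\|^2\big)\le4(1+h^{-1})\|d\|^2+\tfrac43\big(\|a\|^2+\|a'\|^2\big).$$

Insert (3.3), (3.4) and (3.5), and divide by $2(1-h)h^r$. The result is

$$(1-h)(\varphi_r+\varphi_{r+1}-\nu_r-\nu_{r+1})\le2(1+h)(\nu_r-\nu_{r+1})+\tfrac43(\varphi_r-h\varphi_{r+1}),$$

or equivalently

$$(3+h)\varphi_{r+1}+3(1+3h)\nu_{r+1}\le(1+3h)\varphi_r+3(3+h)\nu_r.$$

Dividing by $3+h$, we obtain

$$\psi_{r+1}\le\theta\varphi_r+3\nu_r=\theta\psi_r+3(1-\theta^2)\nu_r.$$

The second assertion follows since $1+\theta\le2$. **Q.E.D.**

**Theorem 1.** Let $(B,C)$ be a regular splitting of a symmetric positive definite matrix $M$. For every $q$, every closed proper convex $g$, and every $x^0$ with $g(x^0)<\infty$, the iterates (1.1) satisfy

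$$\tfrac12\|x^r-\bar x\|_M^2\ \le\ f(x^r)-f^*\ \le\ 12\,w^{2r}\big(f(x^0)-f^*\big),\qquad r\ge1.$$

**Proof.** The first inequality is Lemma 1 (a). By Lemma 4, the sequence $\mu_r=\max\{\psi_r,6\nu_r\}$ is nonincreasing. By (3.3), $\psi_0\le7F_0$ and $6\nu_0\le12F_0$. Hence $F_r\le h^r\mu_r\le12\rho^{2r}F_0$. Now let $\rho\downarrow w$. **Q.E.D.**

We next show that $w$ cannot be replaced by a smaller number.

**Theorem 2.** Let $(B,C)$ be a regular splitting of a symmetric positive definite matrix $M$, and let $q=0$.

(a) For the doubled splitting there is a two-dimensional subspace $\mathcal V\subseteq\Re^{2n}$ such that, when $g$ is the indicator of $\mathcal V$, we have $F_r=w^{2r}F_0$ for all $x^0\in\mathcal V$ and $r\ge1$.

(b) For $(B,C)$ itself there is a subspace $\mathcal V\subseteq\Re^n$ of dimension one or two such that, when $g$ is the indicator of $\mathcal V$, some sequence of iterates has a convergence factor $\sigma$ satisfying

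$$\frac{\sigma^2}{1-\sigma^2}\ge\frac13\cdot\frac{w^2}{1-w^2}.$$

(c) After a congruence and a translation, the sequences in (a) and (b) are the iterates for an LCP whose solution is strictly complementary.

**Proof.** Let $z$ attain the maximum in (1.2). When $g$ is the indicator of a subspace $\mathcal V$, (1.1) says that $x^{r+1}\in\mathcal V$ and that $Bx^{r+1}+Cx^r$ is orthogonal to $\mathcal V$.

(a) Identify $(x,x')\in\Re^{2n}$ with $x+ix'\in\mathbb C^n$. The doubled matrices then act as $B$, $C$ and $M$, and the real inner product is the real part of the Hermitian one. Let $\mathcal V=\mathbb Cz$ and write $x^r=\zeta_rz$. The iteration becomes

$$b(z)\zeta_{r+1}+c(z)\zeta_r=0.$$

Since $F_r=\frac12m(z)|\zeta_r|^2$, the claim follows.

(b) Let $\mathcal W$ be the real span of $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. If $\mathcal W$ is a line, the iteration on it has factor $w$. Otherwise choose a basis of $\mathcal W$ that is orthonormal for $M$ and orthogonal for $Q$. In this basis the bilinear forms of $M$ and $B-C$ have the matrices $I$ and

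$$R=\begin{bmatrix}a+d&k\\-k&a-d\end{bmatrix},$$

for some real scalars $a,d,k$ with $|d|<a$.

For $\mathrm{Re}\,p>0$, put $\gamma(p)=|1-p|^2/(4\,\mathrm{Re}\,p)$. Then $\sigma=|p-1|/|p+1|$ satisfies $\sigma^2/(1-\sigma^2)=\gamma(p)$. On the two coordinate lines the iteration multiplies by $(p-1)/(p+1)$, where $p=a\pm d$. On $\mathcal W$ its matrix is $(R+I)^{-1}(R-I)$. Let $\kappa=\sqrt{\max\{k^2-d^2,0\}}$. If $\kappa>0$, the eigenvalues of $R$ are $a\pm i\kappa$, and $\gamma(a+i\kappa)\ge\kappa^2/(4a)$. It is therefore enough to prove

$$\Gamma(0)\le\max\{\gamma(a+d),\gamma(a-d)\}+\frac{\kappa^2}{2a}. \tag{3.6}$$

Scale $z$ so that its coordinates satisfy $|z_1|^2+|z_2|^2=1$, and put $t=|z_1|^2-|z_2|^2$. The number $p=b(z)-c(z)$ satisfies

$$\Gamma(0)=\gamma(p),\qquad \mathrm{Re}\,p=a+dt,\qquad(\mathrm{Im}\,p)^2\le k^2(1-t^2).$$

Thus

$$\Gamma(0)\le\frac{(1-a-dt)^2+d^2(1-t^2)}{4(a+dt)}+\frac{\kappa^2(1-t^2)}{4(a+dt)}.$$

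The first term is a quotient of affine functions of $t$, so on $[-1,1]$ it is largest at an endpoint. The second is at most $\kappa^2/(2a)$, because $1-t^2\le2(1-|t|)$ and $a+dt\ge a(1-|t|)$. This proves (3.6).

(c) Let $B$, $C$, $M$ now denote the matrices of the example in question. Choose an invertible $T$ whose columns indexed by a set $J$ form a basis of $\mathcal V$, and use the splitting $(T^TBT,T^TCT)$. For $\beta>0$, let $\hat x$ equal $\beta$ on $J$ and zero elsewhere, and let $\hat d$ equal zero on $J$ and $\beta$ elsewhere. The LCP with matrix $T^TMT$ and linear term $\hat q=\hat d-T^TMT\hat x$ has the strictly complementary solution $\hat x$.

The vectors $y^r=\hat x+T^{-1}x^r$ vanish outside $J$, while

$$T^TBTy^{r+1}+T^TCTy^r+\hat q=\hat d+T^T(Bx^{r+1}+Cx^r)$$

vanishes on $J$. Since $\{x^r\}$ is bounded, both vectors are non-negative for all $r$ once $\beta$ is large. So $\{y^r\}$ is the sequence of iterates for this LCP, and it has the same cost gaps as $\{x^r\}$. **Q.E.D.**

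Consequently, for positive definite $M$, the number $w$ is the least bound on the convergence factor that holds for all LCPs and is invariant under congruence and doubling.

**Remark 1.** For $h\in(0,1)$, take $M=I$, $g=0$ and

$$B=\frac1{1-h}\begin{bmatrix}1&0\\2\sqrt h&1\end{bmatrix},\qquad\text{so that}\qquad -B^{-1}C=\begin{bmatrix}h&0\\2\sqrt h(1-h)&h\end{bmatrix}.$$

By (3.2) and (2.1), the splitting is regular and $w^2=h$. The singular values $\sigma_1\ge\sigma_2$ of the iteration matrix satisfy $\sigma_2\le h$ and $(1-\sigma_1^2)(1-\sigma_2^2)=(1-h)^4$. The exact one-step contraction factor of the cost gap is therefore

$$\sigma_1^2\ge1-(1-w^2)^3.$$

As $w\to1$, a one-step analysis thus needs at least of order $(1-w^2)^{-3}$ iterations to guarantee that the gap is halved. Theorem 1 needs only $O((1-w^2)^{-1})$.

Also $\sigma_1^2\ge4h(1-h)^2$. Letting $h\to0$ shows that the constant 12 cannot be replaced by a number below 4. We do not determine its best value.

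The rate is unaffected by errors of higher order.

**Proposition 1.** Under the assumptions of Theorem 1, suppose that

$$\varepsilon^r\in Bx^{r+1}+Cx^r+q+\partial g(x^{r+1}),\qquad\|\varepsilon^r\|\le\eta_r\big(\|e^r\|+\|e^{r+1}\|\big),$$

where $\eta_r\to0$. Then $x^r\to\bar x$ with convergence factor at most $w$.

**Proof.** The right-hand side of (2.3) acquires the term $\langle\varepsilon^r,v-tu\rangle$. Since $M$ is positive definite, this is at most a constant times $\eta_r(F_r+F_{r+1})$. Carrying the term through (3.4) and (3.5) adds at most a constant times $\eta_r(\varphi_r+\varphi_{r+1})$ to each inequality of Lemma 4. Hence

$$\mu_{r+1}\le\mu_r+\beta\eta_r(\mu_r+\mu_{r+1}),$$

with $\beta$ independent of $r$. It follows that $\limsup_r\mu_r^{1/r}\le1$. Since $\frac12\|e^r\|_M^2\le\rho^{2r}\mu_r$, letting $\rho\downarrow w$ completes the proof. **Q.E.D.**

## 4. The Semi-Definite Case

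We return to a general positive semi-definite $M$. If $M$ is singular then $w=1$, and the rate must depend on how fast $f$ grows away from $X^*$. Write $\mathrm{dist}_Q$ for distance in the norm $\|\cdot\|_Q$. We say that *quadratic growth with constant $\lambda>0$* holds at $x$ if

$$f(x)-f^*\ge\tfrac\lambda2\,\mathrm{dist}_Q(x,X^*)^2. \tag{4.1}$$

A new difficulty is that the solution nearest to $x^r$ moves with $r$. We therefore split each step into the motion of this nearest solution and the change in the error. Parts (a) and (b) of the next lemma handle these two motions.

Fix $\lambda>0$ and put

$$N=M+\lambda Q,\qquad\Gamma=\Gamma(\lambda),\qquad\tau=1+2\Gamma.$$

**Lemma 5.**

(a) If $Mp=0$, then for every $v\in\Re^n$,

$$\langle Cp,v\rangle\le\tfrac52\tau\|p\|_Q^2+\tfrac15\|v\|_N^2.$$

(b) There is a symmetric matrix $P$ with $-\frac34\tau N\preceq P\preceq\frac54\tau N$ such that, for all $u,v\in\Re^n$,

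$$\langle C(v-u),v\rangle\le\tfrac52\tau\|v-u\|_Q^2+\tfrac1{20}\|v\|_N^2+\langle u,Pu\rangle-\langle v,Pv\rangle. \tag{4.2}$$

**Proof.** (a) Since $\lambda s(z)\le z^*Nz$, (2.2) gives $|z^*Cz|\le\sqrt{\Gamma/\lambda}\ z^*Nz$. The norm of a matrix is at most twice its numerical radius. Applying this to $N^{-1/2}CN^{-1/2}$, and using $\|p\|_N=\sqrt\lambda\|p\|_Q$, we get

$$\langle Cp,v\rangle\le2\sqrt\Gamma\,\|p\|_Q\|v\|_N\le5\Gamma\|p\|_Q^2+\tfrac15\|v\|_N^2.$$

Since $5\Gamma\le\frac52\tau$, part (a) follows.

(b) Let $a=5\tau/2$ and consider the quadratic form

$$\Psi(u,v)=a\|v-u\|_Q^2+\tfrac1{20}\|v\|_N^2-\langle C(v-u),v\rangle.$$

It equals $\langle u,H_0u\rangle+\langle v,H_1v\rangle+2\langle Ku,v\rangle$, where

$$H_0=aQ,\qquad H_1=aQ+\tfrac1{20}N-\tfrac12(C+C^T),\qquad K=\tfrac12C-aQ.$$

For $z\in\mathbb C^n$ and $|\zeta|=1$,

$$\begin{aligned}z^*(H_0+H_1)z+2\,\mathrm{Re}(\zeta z^*Kz)&=a\,s(z)|1-\zeta|^2+\tfrac1{20}z^*Nz-\mathrm{Re}\big((1-\zeta)c(z)\big)\\&\ge|1-\zeta|\Big(\sqrt{\tfrac\tau2\,s(z)\,z^*Nz}-|c(z)|\Big).\end{aligned}$$

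This is non-negative because $\tau/2\ge\Gamma$. By Lemma 2, there are $Y$ and $Z$ with $H_0+H_1=Y^TY+Z^TZ$ and $K=Z^TY$. Put $P=H_1-Z^TZ=Y^TY-H_0$. Then

$$\Psi(u,v)=\|Yu+Zv\|^2+\langle v,Pv\rangle-\langle u,Pu\rangle,$$

which proves (4.2).

To bound $P$, take a real $v$ with $\|v\|_N=1$, and let $m=m(v)\le1$ and $s=s(v)$. Then $c(v)=(m-s)/2$, so (2.2) gives $(s-m)^2\le4\Gamma s$. Hence $s\le4\Gamma+2m\le2\tau$. Setting $u=(1-t)v$ in (4.2) yields

$$t(2-t)\langle v,Pv\rangle\le5\tau^2t^2+\tfrac1{20}+\tfrac t2(s-m).$$

For $t=1/(10\tau)$, the right-hand side is at most $1/5$ and $2-t\ge1.9$. So $\langle v,Pv\rangle\le2\tau/1.9\le\frac54\tau$. For $t=-1/(10\tau)$, the right-hand side is at most $3/20$ and $2-t\ge2$. So $\langle v,Pv\rangle\ge-\frac34\tau$. **Q.E.D.**

**Theorem 3.** Let $(B,C)$ be a regular splitting of a symmetric positive semi-definite matrix $M$, and let $\lambda>0$.

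(a) If Assumption A holds and (4.1) holds at $x^0,\dots,x^r$, then

$$f(x^r)-f^*\le5\Big(1+\frac1{20+40\,\Gamma(\lambda)}\Big)^{-r}\big(f(x^0)-f^*\big).$$

(b) For the doubled splitting there are a problem (P) satisfying (4.1) everywhere and a non-optimal $x^0$ such that

$$f(x^r)-f^*=\Big(\frac{\Gamma(\lambda)}{\Gamma(\lambda)+1+\lambda}\Big)^r\big(f(x^0)-f^*\big),\qquad r\ge1.$$

In particular, if $\lambda\le1\le\Gamma(\lambda)$ and $0<\varepsilon\le1/2$, the worst-case number of iterations of the doubled splitting needed for relative accuracy $\varepsilon$ under (4.1) is $\Gamma(\lambda)\log(1/\varepsilon)$, up to absolute constant factors.

**Proof.** (a) Let $\bar x^k$ be the projection of $x^k$ onto the closed convex set $X^*$ in the norm $\|\cdot\|_Q$. Put

$$e^k=x^k-\bar x^k,\qquad p^k=\bar x^{k+1}-\bar x^k.$$

Then $x^{k+1}-x^k=(e^{k+1}-e^k)+p^k$, and $Mp^k=0$ by Lemma 1 (a). Projections are firmly nonexpansive, so (2.4) gives

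$$\|e^{k+1}-e^k\|_Q^2+\|p^k\|_Q^2\le\|x^{k+1}-x^k\|_Q^2\le2(F_k-F_{k+1}). \tag{4.3}$$

Define $\Phi_k=5\tau F_k+\langle e^k,Pe^k\rangle$. We apply (2.5) with $\bar x=\bar x^{k+1}$, then both parts of Lemma 5, and then (4.3):

$$\begin{aligned}F_{k+1}+\tfrac12\|e^{k+1}\|_M^2&\le\langle C(e^{k+1}-e^k),e^{k+1}\rangle+\langle Cp^k,e^{k+1}\rangle\\&\le\Phi_k-\Phi_{k+1}+\tfrac14\|e^{k+1}\|_N^2.\end{aligned}$$

For $k\le r$, (4.1) and Lemma 1 (a) give

$$\|e^k\|_N^2\le\|e^k\|_M^2+2F_k\le4F_k.$$

The first of these inequalities shows that $\frac12F_{k+1}\le\Phi_k-\Phi_{k+1}$ for $k<r$. The bound $\|e^k\|_N^2\le4F_k$, with the bounds on $P$, shows that

$$2\tau F_k\le\Phi_k\le10\tau F_k,\qquad k\le r.$$

Hence $(1+1/(20\tau))\Phi_{k+1}\le\Phi_k$ for $k<r$, and part (a) follows.

(b) Let $z$ attain the maximum in (2.2), and identify $\Re^{2n}$ with $\mathbb C^n$ as before. Take $q=0$. Let $g(x)=\frac\lambda2s(x)$ on $\mathbb Cz$ and $g(x)=\infty$ elsewhere. Then $X^*=\{0\}$ and (4.1) holds everywhere. Writing $x^r=\zeta_rz$, we have

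$$(b+\lambda s)\zeta_{r+1}+c\,\zeta_r=0,\qquad F_r=\tfrac12(m+\lambda s)|\zeta_r|^2.$$

By (2.1) and $2\,\mathrm{Re}\,b=m+s$,

$$|b+\lambda s|^2=|c|^2+(1+\lambda)\,s\,(m+\lambda s).$$

Since $|c|^2=\Gamma s(m+\lambda s)$, part (b) follows. **Q.E.D.**

**Remark 2.** Suppose that $g$ is the indicator of a polyhedron $X$. Fix $\bar x\in X^*$ and let $d^*=M\bar x+q$. For $x\in X$, the gap $F=f(x)-f^*$ is the sum of the non-negative terms $\frac12\|x-\bar x\|_M^2$ and $\langle d^*,x-\bar x\rangle$. Thus

$$X^*=\{x\in X\mid Mx=M\bar x,\ \langle d^*,x-\bar x\rangle=0\}.$$

Hoffman's bound [Hof52] gives $\mathrm{dist}_Q(x,X^*)\le\beta(\sqrt F+F)$ for some constant $\beta$. So (4.1) holds on the level set $\{f\le f(x^0)\}$ for some $\lambda>0$, and Theorem 3 (a) applies for every $r$. By (2.4) the step lengths then have a geometric bound, and the iterates converge to a solution. This recovers the main theorem of [LuT89], with an explicit rate in terms of $\Gamma(\lambda)$.

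Without quadratic growth, $\Gamma$ still determines the complexity up to a logarithmic factor.

**Corollary 1.** Let $R,\varepsilon>0$ and $\lambda=2\varepsilon/R^2$.

(a) If $F_0>\varepsilon$ and $\mathrm{dist}_Q(x^k,X^*)\le R$ for all $k$, then $F_r\le\varepsilon$ for all $r\ge21(1+2\Gamma(\lambda))\ln(5F_0/\varepsilon)$.

(b) If $\lambda\le1/2$, there is a problem for the doubled splitting on which $\mathrm{dist}_Q(x^k,X^*)\le R$ for all $k$, and $F_r>\varepsilon$ for all $r\le\Gamma(\lambda)/6$.

**Proof.** (a) If $F_r>\varepsilon$, then $F_k>\varepsilon=\lambda R^2/2$ for all $k\le r$. So (4.1) holds at $x^0,\dots,x^r$. Since $\ln(1+1/(20\tau))\ge1/(21\tau)$, Theorem 3 (a) gives $F_r\le\varepsilon$, a contradiction.

(b) Use the example of Theorem 3 (b) with the constant $2\lambda$ and with $s(x^0)=R^2$. Then $F_0\ge2\varepsilon$, which settles the case $\Gamma(\lambda)=0$. Otherwise $\Gamma(2\lambda)\ge\Gamma(\lambda)/2$ gives $F_r\ge2\varepsilon\exp(-4r/\Gamma(\lambda))$, and $2\exp(-2/3)>1$. **Q.E.D.**

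## 5. Degenerate Solutions

In this section $g$ is the indicator of a box. Let $d^*$ be the common value of $Mx+q$ on $X^*$, and let $I^*=\{i\mid d_i^*=0\}$. For nonempty $J$, let $\rho_J$ be the spectral radius of $(B_{JJ})^{-1}C_{JJ}$.

If $M$ is positive definite, $I^*$ is nonempty, and the solution is strictly complementary, the iteration is eventually linear and its factor is at most $\rho_{I^*}$ (cf. [LuT89, Proposition 1]). Replacing the spectral radius by the numerical radius removes the complementarity assumption.

**Proposition 2.** If $I^*$ is nonempty and $M_{I^*I^*}$ is positive definite, then the convergence factor of $\{x^r\}$ is at most the number $w$ of the splitting $(B_{I^*I^*},C_{I^*I^*})$.

**Proof.** By Remark 2, $Bx^{r+1}+Cx^r+q\to d^*$. Hence every coordinate outside $I^*$ is eventually fixed at a bound. From then on the remaining coordinates obey (1.1) for the regular splitting $(B_{I^*I^*},C_{I^*I^*})$, and Theorem 1 applies. **Q.E.D.**

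One might expect the factor to be at most $\max_J\rho_J$, the rate on the slowest face. This fails by an unbounded margin: iterates that keep changing face can be far slower than iterates on any one face.

**Theorem 4.** There is a $3\times3$ symmetric positive definite matrix $M$ with the following property. For every $t<1$ close enough to 1, $M$ has a regular splitting such that:

(a) $\rho_J<0.95$ for every nonempty $J\subseteq\{1,2,3\}$;

(b) for the LCP with $q=0$, whose unique solution is $0$, some sequence of iterates satisfies $\|x^r\|=t^r$ for all $r$.

**Proof.** For $2/3\le t<1$, let

$$M=\begin{bmatrix}1&\frac23&0\\[2pt]\frac23&1&-\frac23\\[2pt]0&-\frac23&1\end{bmatrix},\quad B=\begin{bmatrix}1&0&t\\[2pt]t+\frac23&1&0\\[2pt]0&t-\frac23&1\end{bmatrix},\quad C=\begin{bmatrix}0&\frac23&-t\\[2pt]-t&0&-\frac23\\[2pt]0&-t&0\end{bmatrix}.$$

The leading principal minors of $M$ are $1$, $5/9$ and $1/9$. The matrix $Q$ has unit diagonal and all other entries equal to $t$. So $Q\succeq(1-t)I$, and the splitting is regular.

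Let $\delta_1,\delta_2,\delta_3$ be the coordinate vectors. Then

$$\begin{aligned}B(t\delta_2)+C\delta_1&=t\big(t-\tfrac23\big)\delta_3,\\ B(t\delta_3)+C\delta_2&=\big(t^2+\tfrac23\big)\delta_1,\\ B(t\delta_1)+C\delta_3&=\big(t^2+\tfrac23t-\tfrac23\big)\delta_2.\end{aligned}$$

Each right-hand side is non-negative and orthogonal to the vector that multiplies $B$. Thus the algorithm maps $\delta_1$ to $t\delta_2$, $\delta_2$ to $t\delta_3$, and $\delta_3$ to $t\delta_1$. The iteration is positively homogeneous, so part (b) holds with $x^0=\delta_1$.

The number $\rho_J$ is the largest modulus of a root of $\det(\zeta B_{JJ}+C_{JJ})$. Since $B$ remains positive definite at $t=1$, each $\rho_J$ is continuous there. It is therefore enough to check part (a) at $t=1$.

For singletons the polynomial is $\zeta$, and for $J=\{1,3\}$ it is $\zeta^2$. For $J=\{1,2\}$ it is $\zeta^2-\frac{10}9\zeta+\frac23$, whose roots have modulus $\sqrt{2/3}$. For $J=\{2,3\}$ it is $\zeta^2+\frac29\zeta-\frac23$, whose roots $(-1\pm\sqrt{55})/9$ have modulus below $0.94$. For $J=\{1,2,3\}$ it is

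$$\tfrac19\big(14\zeta^3-31\zeta^2+27\zeta-9\big).$$

The derivative of this cubic has no real zero, and the cubic changes sign between $0.8$ and $0.9$. So it has exactly one real root $\zeta_0$, which lies in $(0.8,0.9)$. The two other roots have squared modulus $9/(14\zeta_0)<0.81$. **Q.E.D.**

In this example the numerical radius has the correct order without any doubling or change of variables. Theorem 1 gives $w\ge t$, while $Q\succeq(1-t)I$ gives $\Gamma(0)=O(1/(1-t))$. Hence $1-w$ is of the order of $1-t$.

## 6. Application to Known Methods

**Example 1 (symmetric splittings).** Let $M$ be positive definite and $B$ symmetric, as in gradient projection and the projected Jacobi method. Then $c(z)/b(z)$ is a Rayleigh quotient, so $w$ is the spectral radius of $B^{-1}C$. The difference between the two radii therefore comes entirely from the skew part of $B$.

**Example 2 (point and block SOR).** Write $M=E+L+L^T$, where $E$ is the block diagonal part, assumed positive definite, and $L$ is strictly block lower triangular. The SOR splitting $B=E/\alpha+L$ is regular for $\alpha\in(0,2)$. With $W=\{z^*Lz\mid z^*Ez=1\}$, formula (1.2) becomes

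$$w=\max_{\ell\in W}\frac{|\alpha-1+\alpha\bar\ell|}{|1+\alpha\ell|}.$$

A single convex set in the plane thus gives the rate bound for all relaxation parameters.

As an illustration, suppose that $|\ell|\le\mu/2$ on $W$ for some $\mu<1$. For the point method this holds if $\sum_{j\ne i}|M_{ij}|\le\mu M_{ii}$ for all $i$. Take $\alpha=2/(1+\sqrt{1-\mu^2})$. Then $\alpha^2\mu^2/4=\alpha-1$, and

$$(\alpha-1)|1+\alpha\ell|^2-|\alpha-1+\alpha\bar\ell|^2=(2-\alpha)\big(\alpha-1-\alpha^2|\ell|^2\big)\ge0.$$

So $w\le\sqrt{\alpha-1}$. This is the factor in Kahan's bound for linear Stieltjes systems (see [Var62]), and Theorem 1 gives it under constraints.

**Example 3 (choosing the best splitting).** Let $M$ be positive definite and fix $\rho\in(0,1)$. A splitting is regular with $w\le\rho$ if and only if there is a symmetric $P$ such that

$$\begin{bmatrix}P&K^T\\K&M-P\end{bmatrix}\succeq0,\qquad K=\frac{(1-\rho^2)B-M}{2\rho}. \tag{6.1}$$

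Necessity is Lemma 3, with $P=Y^TY$. Conversely, (6.1) implies $2|z^*Kz|\le m(z)$. Then (3.2) gives $|c|\le\rho|b|$, and (2.1) gives regularity.

Condition (6.1) is a linear matrix inequality in $(B,P)$. Hence $w$ can be minimized over any polyhedral family of matrices $B$ by bisection and semi-definite programming. This covers SOR with a separate relaxation parameter for each coordinate. It also covers triangular matrices $B$ with a prescribed sparsity pattern, as in the unrelaxed form of Mangasarian's method [Man77].

**Example 4 (non-quadratic costs).** Apply cyclic block coordinate minimization to $p(x)+\sum_jg_j(x_j)$, where $p$ is twice continuously differentiable and each $g_j$ is closed, proper and convex. Suppose that the iterates converge to a stationary point $\bar x$ at which $M=\nabla^2p(\bar x)$ is positive definite.

Let $B$ be the block lower triangular part of $M$, including the diagonal blocks, and let $q=\nabla p(\bar x)-M\bar x$. Expanding $\nabla p$ about $\bar x$ in the optimality condition of each block gives the hypothesis of Proposition 1. So the convergence factor is at most $w$. No nondegeneracy condition is needed, and the $g_j$ need no further structure.

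## Appendix A. Proof of Lemma 2

We use Ando's theorem [And73] in the following form: a complex square matrix $A$ satisfies $|z^*Az|\le z^*z$ for all $z$ if and only if there is a Hermitian matrix $S$ such that

$$\begin{bmatrix}I+S&A^*\\A&I-S\end{bmatrix}\succeq0.$$

Suppose first that $H$ is positive definite, and apply the theorem to the real matrix $A=2H^{-1/2}KH^{-1/2}$. By averaging the block matrix with its complex conjugate, we may take $S$ real and symmetric. Multiplying on both sides by $\mathrm{diag}(H^{1/2},H^{1/2})/\sqrt2$ gives a real symmetric $P$ with

$$\begin{bmatrix}P&K^T\\K&H-P\end{bmatrix}\succeq0. \tag{A.1}$$

If $H$ is only semi-definite, apply this argument to $H+\epsilon I$. The resulting matrices satisfy $0\preceq P_\epsilon\preceq H+\epsilon I$, so they have a limit point as $\epsilon\downarrow0$. That limit point satisfies (A.1).

Finally, write the symmetric square root of the matrix in (A.1) as $[\,Y\ \ Z\,]$, where each block has $n$ columns. Then $Y^TY=P$, $Z^TZ=H-P$ and $Z^TY=K$. **Q.E.D.**
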